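\documentclass[12pt]{iopart}
\usepackage{iopams}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sech}{\mathop{\mathrm{sech}}\nolimits}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Order of the phase transitions in the compressible Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which transitions of the compressible Sherrington-Kirkpatrick model can be made discontinuous by elasticity, without assuming replica symmetry. The couplings are Gaussian with nonnegative mean, and the pressure does not reverse the sign of the exchange. In zero field we prove that the volume jumps only at the para-ferromagnetic border, and exactly beyond the tricritical point found by Liarte, Salinas and Yokoi. Every border of a glassy phase is continuous, and no jump occurs inside a phase. The proof combines recent results on the Parisi measure with two new inequalities for the rigid model in zero field. One of them bounds the specific heat by the ratio of energy to temperature everywhere below the Nishimori line. In a magnetic field the answer changes: for zero-mean couplings, a soft lattice and suitable temperatures, a first-order transition preempts the de Almeida-Thouless instability.
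\end{abstract}

\maketitle

\section{Introduction}

A magnet whose exchange constants depend on the lattice spacing changes its volume as it orders. At fixed pressure, this feedback can turn a continuous transition into a discontinuous one \cite{domb,bean,larkin}. For spin glasses, elastic effects have been studied by simulations at constant volume \cite{marshall}, and a coupling to the particle density is predicted to produce first-order glass transitions \cite{ghatak,crisanti}. Liarte, Salinas and Yokoi \cite{lsy} added a uniform elastic variable to the Sherrington-Kirkpatrick (SK) model \cite{sk}. By expanding the replica-symmetric equations, they found a tricritical point on the para-ferromagnetic border and none on the border between the paramagnet and the spin glass. Such expansions cannot detect a distant competing state, and they do not apply where replica symmetry is broken. This leaves a simple question. Can a soft enough lattice make the system jump into a glassy phase, or from one glassy state to another?

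The answer depends on the specific heat $c_v$ and the exchange energy $e$ of the rigid model, since an elastic instability requires $Tc_v>|e|$. The opposite inequality is known in two cases. On the Nishimori line it follows from gauge symmetry \cite{nishimori}. For zero-mean couplings in zero field it amounts to the concavity of $\ln Z$ in $\beta^2$. This was conjectured by Guerra, proved in the thermodynamic limit by Auffinger and Chen \cite{legendre}, and is now also known at finite size \cite[Remark 5.6]{chi}. Neither case covers the ferromagnetic region below the Nishimori line, which contains the de Almeida-Thouless (AT) line \cite{at} and the mixed phase. There the free energy involves a maximum over the magnetization, and a maximum need not preserve concavity.

We prove that $Tc_v\le|e|$ in this whole region, by deforming the Parisi measure so that the magnetization equation stays satisfied to first order. Above the Nishimori line the inequality can fail, and we replace it by the concavity of the square root of the excess free energy. Together these bounds locate every first-order transition in zero field. They show that the tricritical point of \cite{lsy} is exact and that no glassy state ever takes part in a jump. We then show that a magnetic field can produce such a jump. The known results that we use are stated in section 2. They include recent preprints of Lopatto \cite{lopAT,lopFRSB} and Pei \cite{pei}.

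\section{The model in the pressure ensemble}

The Hamiltonian of \cite{lsy} is
\begin{equation}
\fl \mathcal{H}=-\sum_{i<l}J_{il}\left[1-\gamma(v-v_0)\right]S_iS_l-H\sum_iS_i+\frac12kN(v-v_0)^2,
\end{equation}
with $N$ spins $S_i=\pm1$, specific volume $v$, $k>0$ and $\gamma\ne0$. We take the $J_{il}$ independent and Gaussian, with mean $J_0/N$ and variance $J^2/N$. At pressure $p$ and temperature $T=1/(k_B\beta)$, set
\begin{equation}
\fl t=\frac{k_BT}{J},\quad j=\frac{J_0}{J},\quad a=1+\frac{\gamma p}{k},\quad b=\frac{J\gamma^2}{2k},\quad u=\frac{1-\gamma(v-v_0)}{t}.
\end{equation}
We always assume $j\ge0$ and $a>0$. For $\gamma>0$ this allows every $p\ge0$. We integrate $v$ over the real line, which gives the four-spin Hamiltonian of \cite{lsy}. The variable $u$ then has a density proportional to
\begin{equation}
\fl Z_N(u)\exp\left[-\frac{N(tu-a)^2}{4bt}\right],\qquad
Z_N(u)=\Tr\exp\Big(\frac uJ\sum_{i<l}J_{il}S_iS_l+\beta H\sum_iS_i\Big).
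\label{law}
\end{equation}
Given $u$, the spins form a rigid SK model at inverse temperature $u$. We need four facts about that model.

(A) For a probability measure $\mu$ on $[0,1]$, let $\alpha(s)=\mu([0,s/u^2])$ and solve
\begin{equation}
\Phi_s+\frac12\left(\Phi_{xx}+\alpha\Phi_x^2\right)=0,\qquad \Phi(u^2,x)=\ln2\cosh x.
\label{pde}
\end{equation}
For $j=0$ and $\beta H=h$, the limit of $N^{-1}\ln Z_N(u)$ is \cite{guerra,talagrand}
\begin{equation}
P(u,h)=\min_\mu\Big[\Phi(0,h)-\frac1{2u^2}\int_0^{u^2}s\,\alpha(s)\,ds\Big].
\label{parisi}
\end{equation}
The minimizer, called the Parisi measure, is unique \cite{unique}. The function $M=\Phi_x$ is odd and strictly increasing in $x$, and it is bounded together with its $x$-derivatives. Along the diffusion $dX_s=\alpha M\,ds+dB_s$, with $X_0=h$ and $B$ a Brownian motion, $M$ is a martingale and $d\,\E M^2/ds=\E M_x^2$. For the Parisi measure, $\E M^2=s/u^2$ whenever $s/u^2$ lies in the support. Moreover $P$ is $C^1$, with $P_h=M(0,h)$ and $P_u=\frac u2(1-\int q^2d\mu)$. See \cite{unique,jt,panchenko}.

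(B) In zero field and for $j>0$, the limit of $N^{-1}\ln Z_N(u)$ is
\begin{equation}
F(u)=\max_{h\ge0}\Big[P(u,h)-\frac{h^2}{2uj}\Big],
\label{chen}
\end{equation}
and the absolute magnetization concentrates on the maximizing values of $m=h/(uj)$ \cite{chen}. The magnetization is nonzero exactly when $j>\max(1,1/u)$ \cite[Theorem 1.1]{pei}. For $j=0$ we put $F(u)=P(u,0)$.

(C) The function $P(u,0)$ is concave in $u^2$ \cite{legendre}. It equals $\ln2+u^2/4$, with $\mu=\delta_0$, for $u\le1$. Replica symmetry is broken for $u>1$ \cite{alr,toninelli}.

(D) For $h>0$, the support of the Parisi measure is an interval $[q_-,q_+]\subset(0,1)$. If $q_-<q_+$, the measure consists of atoms at both ends and a density that is smooth up to the ends \cite[Theorem 1.1]{lopFRSB}. It is a point mass exactly when $u^2\E\sech^4(h+u\sqrt q\,z)\le1$, where $z$ is a standard Gaussian variable and $q=\E\tanh^2(h+u\sqrt q\,z)$. Equality defines the AT line. This is the graph of a continuous, strictly increasing function $h_{AT}(u)>0$ of $u>1$, and replica symmetry is broken exactly under it \cite{toninelli,lopAT}.

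For almost every sample, the convex functions $N^{-1}\ln Z_N$ converge locally uniformly on $u\ge0$ and grow at most linearly. For $u<0$ the mean coupling is antiferromagnetic, so in zero field their upper limit is at most $P(|u|,0)\le F(|u|)$. Since $a>0$, Laplace's method shows that the law (\ref{law}) concentrates on the maximizers of
\begin{equation}
\Lambda(u)=F(u)-\frac{(tu-a)^2}{4bt},\qquad u>0.
\label{Lambda}
\end{equation}
The same holds for $j=0$ and $H>0$, with $P(u,\beta H)$ in place of $F(u)$. A volume jump occurs when $\Lambda$ has more than one maximizer.

We next record some bounds on $M$. Bounds of this kind are familiar, and \cite{lopFRSB} contains finer ones. Write $\tau(x)=\tanh x$ and
\begin{equation}
\mathcal L=\partial_s+\frac12\partial_x^2+\alpha M\partial_x+\alpha M_x.
\end{equation}
By the maximum principle, a bounded odd function $D$ is nonnegative on $x>0$ if its final value is nonnegative and $\mathcal LD\le0$ there. If $\alpha\ge\tilde\alpha$, then $M-\tilde M$ obeys a linear equation of the same type with source $(\alpha-\tilde\alpha)\tilde M\tilde M_x$, so $M\ge\tilde M$ on $x>0$. Extend $\alpha=1$ and $M=\tau$ to $s>u^2$, and take for $\tilde\alpha$ a delayed copy of $\alpha$. This shows that $M$ is nondecreasing in $s$ for $x>0$. Hence $M\le\tau$ and $M_{xx}+2\alpha MM_x=-2M_s\le0$. In addition,
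\[
\mathcal L(M_{xx}+2MM_x)=2(1-\alpha)M_xM_{xx}\le0,
\]
and $M_{xx}+2MM_x$ has final value zero. Therefore $M_{xx}+2\tau M_x\ge0$. So $M_x/\tau'$ is nondecreasing in $x$, and so is $M/\tau$. In summary, for $x>0$,
\begin{equation}
M\le\tau,\qquad M_{xx}\le-2\alpha MM_x,\qquad \frac{x\tau'}{\tau}\le\frac{xM_x}{M}\le1.
\label{shape}
\end{equation}

Suppose that $h>0$ is a maximizer in (\ref{chen}), and use its Parisi measure. Then $M(0,h)=h/(uj)=m$. As $\alpha$ vanishes near $s=0$, the function $M(0,\cdot)$ is analytic. It is also bounded, increasing and concave on $x>0$, hence strictly concave there. Consequently
\begin{equation}
\Phi(0,y)-\frac{y^2}{2uj},\qquad y\ge0,
\label{ymax}
\end{equation}
has a unique maximum, at $y=h$, with negative second derivative. Up to a constant, (\ref{ymax}) lies above the function in (\ref{chen}) and touches it at $h$. The maximizer in (\ref{chen}) is therefore always unique. It follows that $F$ is $C^1$, with
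\begin{equation}
uF'=\frac{u^2}2\Big(1-\int q^2d\mu\Big)+\frac{hm}2.
\label{energy}
\end{equation}
It also follows, by compactness, that $u$, $m$ and $\mu$ depend continuously on $(t,a,b,j)$ wherever $\Lambda$ has a unique maximizer. No first-order transition occurs at such a point.

Still with $h>0$, put $s_\pm=u^2q_\pm$ and $\rho=h/s_-$. The variable $X=X_{s_-}$ is Gaussian with mean $h$ and variance $s_-$, so $\E f(X)=\E[f(X)\tanh\rho X]$ for odd $f$. With $M=M(s_-,X)$, this gives
\begin{equation}
\frac uj=\frac m{\rho q_-}=\frac{\E[M\tanh\rho X]}{\rho\,\E M^2}.
\label{NL}
\end{equation}
The Nishimori line is $u=j$, and lower temperatures correspond to $u>j$.

We can now state the results. Define
\begin{equation}
W(u)=F(u)-\ln2-\frac{u^2}4,\qquad a_{tc}=\frac{3bj(j^2-1)}{j^2+2}.
\end{equation}
The condition $a=a_{tc}$ is the tricritical pressure of \cite{lsy}.

\begin{theorem}
Let $H=0$ and $j>1$.

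{\rm(i)} On $[j,\infty)$, $F$ is a strictly concave function of $u^2$.

{\rm(ii)} The rigid model is replica symmetric for $u\le j$, with $W=0$ on $[0,1/j]$ and $W'(j)=0$. On $[1/j,j]$, $\sqrt W$ is increasing and strictly concave. Its right slope at $1/j$ is $\sqrt{ja_{tc}/(4b)}$.
\end{theorem}

Since $c_v=k_Bu^2F''$ and $e=-k_BTuF'$, part (i) gives $Tc_v\le|e|$ wherever $c_v$ exists.

\begin{theorem}
Let $H=0$, $j\ge0$ and $a,b>0$. If $a\ge a_{tc}$, and in particular if $j\le1$, then $\Lambda$ has a unique maximizer at every temperature. If $a<a_{tc}$, the maximizer is unique except at a single temperature $t_*>b+aj$. At $t_*$ there are exactly two maximizers, a paramagnet and a replica-symmetric ferromagnet.
\end{theorem}

\begin{theorem}
Let $j=0$. There is a constant $c_0>0$ with the following property. If $0<t/b<c_0$ and $a/b>0$ is small enough, depending on $t/b$, then at some field $H>0$ the function $\Lambda$ has both a replica-symmetric maximizer and a maximizer with broken replica symmetry.
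\end{theorem}

We do not assume that $F$ is twice differentiable. For a $C^1$ function $f$, we write $f''(u)$ for the upper limit of $2[f(u+d)-f(u)-f'(u)d]/d^2$ as $d\downarrow0$. This obeys the chain rule under smooth changes of $u$ or $f$ with positive derivative. If $f''<0$ on an open interval, then $f$ is strictly concave there, since otherwise $f$ minus a chord would have an interior minimum.

We also use Chebyshev's inequality in the following form. On $x>0$, the mean of an increasing function does not decrease when the weight is multiplied by a positive nondecreasing factor.

\section{Replica-symmetric region}

In this section and the next, $H=0$, $j>1$ and $u>1/j$, so that $h>0$. Suppose first that $\mu=\delta_q$. Let $s=u^2q$ and $X=h+\sqrt s\,z$, so that $m=\E\tau(X)$ and $q=\E\tau(X)^2$. By (\ref{NL}), $u-j$ has the sign of $1-\rho$. Introduce $R(x)=\tau-x\tau'$ and
\begin{equation}
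U=sq,\qquad V=hm,\qquad w=\frac{\E R}{m},\qquad Kw=\frac{\E[\tau R]}{q}.
\end{equation}
On $x>0$, the ratio $R/\tau=1-2x/\sinh2x$ increases from $0$ to $1$. Thus $w$ and $Kw$ lie in $(0,1)$. Equation (\ref{energy}) becomes $uW'=(V-U)/2$, and Gaussian integration by parts gives
\begin{equation}
\fl \E[X\tau]=V+s-U,\qquad \E[X^2\tau']=(1-w)V+s-U-2(1-Kw)U.
\label{ibp}
\end{equation}

At inverse temperature $ue^{w\eta}$, insert in (\ref{parisi}) the point mass that replaces $s$ by $se^{2\eta}$, and write the field in (\ref{chen}) as $ye^\eta$. For small $|\eta|$ we get $W(ue^{w\eta})\le\max_y\mathcal B(\eta,y)$, with equality at $\eta=0$, where
\begin{equation}
\fl \mathcal B=\E\ln\cosh\left[e^\eta(y+\sqrt s\,z)\right]-\frac s2e^{2\eta}+\frac U4e^{(4-2w)\eta}-\frac{y^2}{2uj}e^{(2-w)\eta}.
\end{equation}
The exponent $w$ makes the mixed derivative vanish:
\[
\mathcal B_{\eta y}(0,h)=m+\E[X\tau']-(2-w)m=0.
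\]
Since the maximum of (\ref{ymax}) is unique and nondegenerate, $\max_y\mathcal B(\eta,y)=\mathcal B(\eta,h)+o(\eta^2)$. Hence
\[
\fl w^2(u^2W''+uW')\le\E[X\tau]+\E[X^2\tau']-2s+(2-w)^2\left(U-V/2\right).
\]
By (\ref{ibp}), this is
\begin{equation}
u^2W''\le\frac1w\Big[(1-w)V-\Big(4-2K-\frac32w\Big)U\Big].
\label{RS}
\end{equation}

\subsection{On and below the Nishimori line}

For $\rho\le1$, the factor $\tanh\rho x/\tanh x$ is at most one and is nondecreasing on $x>0$. The first property gives $m\le q$, and so $V\le U$. The second gives $Kw\le w$, by Chebyshev's inequality applied to $R/\tau$. Then (\ref{RS}) yields
\begin{equation}
\fl u^2W''-uW'\le\frac1w\Big[\Big(1-\frac32w\Big)V-2(1-w)U\Big]\le-\frac Vw\Big(1-\frac w2\Big)<0.
\label{below}
\end{equation}
At $u=j$ we have $\rho=1$, so $U=V$ and $W'=0$.

\subsection{Above the Nishimori line}

We show at the start of section 4, independently of the present argument, that every $u\in(1/j,j]$ is replica symmetric. For $u<j$ we have $\rho>1$, hence $m>q$ and $V>U$. Thus $W'>0$ and $W>0$ on $(1/j,j)$. To make use of (\ref{RS}), we need upper bounds on $K$ and $W$.

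Since $R'=2x\tau\tau'$, comparison of derivatives shows that $R/x^3$ decreases and $(x-\tau)/R$ increases on $x>0$. Also $(2x\tau^2-3R)'=2\tau R$ and $[x(x-\tau)]'=2x\tau^2-R$. Therefore, for $x>0$,
\begin{equation}
3R\le2x\tau^2,\qquad \int_0^1R(\lambda x)\,d\lambda\le\frac{x-\tau}2.
\label{pointwise}
\end{equation}

Let $\phi$ be the centered Gaussian density of variance $s$, and define
\begin{equation}
\fl \omega(x)=\phi(x-h)-\phi(x+h)\propto e^{-x^2/2s}\sinh\rho x,\qquad \langle f\rangle=\int_0^\infty f\omega\,dx.
\label{omega}
\end{equation}
For odd $f$ we have $\langle f\rangle=\E f(X)$. Furthermore $-(\omega/x)'=\zeta\omega$, where
\[
\zeta(x)=\frac1s-\sum_{n\ge1}\frac{2\rho^2}{\rho^2x^2+n^2\pi^2}
\]
is increasing on $x>0$. If $f(0)=0$, integration by parts gives $\langle f'/x\rangle=\langle\zeta f\rangle$. If $f/R$ is also positive and increasing, the mean of $\zeta$ under the weight $f\omega$ is at least its mean under $R\omega$. That is,
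\begin{equation}
\frac{\langle f\rangle}{\langle R\rangle}\le\frac{\langle f'/x\rangle}{2\langle\tau\tau'\rangle}.
\label{stein}
\end{equation}

We apply this twice. Each time we follow it by Chebyshev's inequality with the increasing factor $x/\tau$. The choice $f=x-\tau$ gives
\begin{equation}
\frac{h-m}{wm}\le\frac{\langle\tau^2/x\rangle}{2\langle\tau\tau'\rangle}\le\frac{\langle\tau\rangle}{2\langle x\tau'\rangle}=\frac1{2(1-w)}.
\label{hm}
\end{equation}
For $f=\tau R$, (\ref{pointwise}) gives $f'/x\le\frac83\tau^2\tau'$, so
\[
\frac{\langle\tau R\rangle}{\langle R\rangle}\le\frac43\frac{\langle\tau^2\tau'\rangle}{\langle\tau\tau'\rangle}\le\frac43\frac{\langle x\tau\tau'\rangle}{\langle x\tau'\rangle}.
\]
The weight $\omega$ is the density of $|X|$ multiplied by $\tanh\rho x$, and $R/(x\tau')$ is increasing. Hence
\[
\frac{Kw}{1-Kw}=\frac{\E[\tau R]}{\E[X\tau\tau']}\le\frac{\langle\tau R\rangle}{\langle x\tau\tau'\rangle}\le\frac43\,\frac w{1-w},
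\]
which means that
\begin{equation}
K\le\frac4{3+w}.
\label{K}
\end{equation}

To bound $W=\E\ln\cosh X-s/2+s\,\E\tau^2/4-h\,\E\tau/2$, replace $(h,s)$ by $(\lambda h,\lambda^2s)$ in this expression and differentiate in $\lambda$. The first identity in (\ref{ibp}) holds for any Gaussian variable, and leads to
\begin{equation}
2W=\int_0^1\left\{h\,\E R(\lambda X)-\lambda s\,\E(\tau R)(\lambda X)\right\}d\lambda.
\label{Wint}
\end{equation}
Now $(\tau R)(\lambda x)\ge\lambda^4(\tau R)(x)$ for $0\le\lambda\le1$. With (\ref{pointwise}) and (\ref{hm}), we obtain
\begin{equation}
8W\le2h(h-m)-\frac23KwU\le\frac{wV}{1-w}-\frac23KwU.
\label{Wbound}
\end{equation}

Put $\nu=U/V\in(0,1)$, $A_1=\frac23K(1-w)$ and $A_2=(4-2K-\frac32w)/(1-w)$. Then (\ref{Wbound}) and (\ref{RS}) read
\[
\fl 0<8W\le\frac{wV}{1-w}(1-\nu A_1),\qquad u^2W''\le\frac{(1-w)V}w(1-\nu A_2).
\]
By (\ref{K}),
\[
\fl (1-w)(A_1+A_2-2)=2+\frac w2-K\Big[2-\frac23(1-w)^2\Big]\ge\frac{4-11w+19w^2}{6(3+w)}>0.
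\]
If $\nu A_2<1$, the inequality of arithmetic and geometric means gives $8u^2WW''<V^2(1-\nu)^2=4u^2W'^2$. If $\nu A_2\ge1$, then $W''\le0$. In both cases
\begin{equation}
2WW''<W'^2,
\end{equation}
so $\sqrt W$ is strictly concave on $[1/j,j]$.

As $u\downarrow1/j$, both $h$ and $q$ tend to zero by continuity. From $s/u^2=q\sim h^2+s$ we get $h^2/s\to j^2-1$. Also $uj-1=(h-m)/m\sim(h^2+3s)/3$, while (\ref{Wint}) gives $W\sim h^2(h^2+3s)/12$. Thus
\begin{equation}
\frac{W}{(u-1/j)^2}\longrightarrow\frac{3j^2(j^2-1)}{4(j^2+2)}=\frac{ja_{tc}}{4b},
\end{equation}
which gives the slope in Theorem 1(ii).

\section{Broken replica symmetry}

Suppose now that $q_-<q_+$. By (A) and (D),
\begin{equation}
\E M^2=s/u^2,\qquad \E M_x^2=1/u^2\qquad\mbox{for } s_-\le s\le s_+.
\label{marginal}
\end{equation}
We first show that $\rho<1$. Related bounds appear in \cite{lopAT,lopFRSB}. At $s=s_-$, Gaussian integration by parts against the odd function $M^2/x$ gives
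\[
\E M^2=h\,\E[M^2/X]+s_-\E M_x^2-s_-\E(M/X-M_x)^2.
\]
By (\ref{shape}), $0\le1-xM_x/M\le1-x\tau'/\tau\le\tau^2$. Since $\E M^2=s_-\E M_x^2$, we find
\begin{equation}
\fl \rho\,\E\Big[\frac{M^2\tanh\rho X}{X}\Big]=\E\Big(\frac MX-M_x\Big)^2\le\E\Big[\frac{M^2\tau^4}{X^2}\Big]<\E\Big[\frac{M^2\tanh X}{X}\Big].
\label{rho}
\end{equation}
This forces $\rho<1$. Then $\tanh\rho x>\rho\tau\ge\rho M$ on $x>0$, and (\ref{NL}) gives $u>j$. So replica symmetry holds for $u\le j$, and Theorem 1(ii) is proved.

The trial measure below combines two operations: a rescaling of the Parisi measure and a displacement of its top atom. We first find the combination that leaves the magnetization unchanged. For odd $f$, let $D_f$ solve $\mathcal LD_f=0$ on $[0,s_+]$ with $D_f(s_+,\cdot)=f$. Define
\begin{equation}
\epsilon=\frac{D_{x\tau'}(0,h)}{D_{\tau\tau'}(0,h)},\qquad D=D_{x\tau'}-\epsilon D_{\tau\tau'},
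\end{equation}
so that $D(0,h)=0$. The key estimate is $0<\epsilon\le2$.

To prove it, let $\omega(s,x)$ solve $\omega_s=\frac12\omega_{xx}-\alpha M\omega_x$ on $[s_-,s_+]$, starting from the function (\ref{omega}) with variance $s_-$. The solution is odd, is positive for $x>0$, and decays at infinity together with its derivatives. Its equation is adjoint to $\mathcal L$, and $\alpha=0$ before $s_-$. Therefore
\[
D_f(0,h)=\int_0^\infty f(x)\,\omega(s_+,x)\,dx.
\]
The ratio $\omega/\sinh x$ is nonincreasing on $x>0$ exactly when $\Delta=\omega-\tau\omega_x\ge0$ there. This holds at $s_-$ because $\rho<1$. Direct differentiation gives
\[
\fl \Delta_s-\frac12\Delta_{xx}+\Big(\alpha M+\frac{\tau'}\tau\Big)\Delta_x+c\,\Delta=c\,\omega,\qquad c=\alpha\tau\Big(\frac M\tau\Big)_x,
\]
and $c\ge0$ by (\ref{shape}). Since $\Delta$ vanishes at $x=0$ and at infinity, a negative minimum of $e^{-s}\Delta$ on the half-line would occur at some $x>0$, $s>s_-$. There the left side would be negative, which is impossible. So $\omega(s_+,x)/\sinh x$ is nonincreasing. Chebyshev's inequality for the mean of $x/\tau$ now gives
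\begin{equation}
0<\epsilon\le\frac{\int_0^\infty x\tau'\sinh x\,dx}{\int_0^\infty\tau\tau'\sinh x\,dx}=\frac{\pi/2}{\pi/4}=2.
\end{equation}
It follows that $|x-\epsilon\tau|\le|x|$. On $x>0$ we also have $\mathcal L(xM_x)=M_{xx}+\alpha MM_x\le0$, and $M(s_+,\cdot)=\tau$. The maximum principle, applied to $xM_x\pm D$, yields
\begin{equation}
|D|\le|x|M_x\le|M|.
\label{Dbound}
\end{equation}

We now construct the trial measure. Write $q=q_+$, let $\kappa>0$ be the mass of the atom at $q$, and put $\bar\alpha=\min(\alpha,1-\kappa)$. Take $\vartheta$ close to one and $\delta\ge0$ small. At inverse temperature $u/\vartheta$, use the measure that gives $[0,s/u^2]$ the mass $\vartheta\bar\alpha(s)$ for $s<s_++\delta$, and mass one for $s\ge s_++\delta$. Writing the field as $y/\vartheta$ and rescaling (\ref{pde}), we obtain
\begin{equation}
\vartheta F(u/\vartheta)\le\max_y\Big[\Psi(0,y)-\frac{y^2}{2uj}\Big]+A(\vartheta,\delta),
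\label{trial}
\end{equation}
with equality at $(\vartheta,\delta)=(1,0)$. Here $\Psi$ solves (\ref{pde}) on $[0,s_++\delta]$ with coefficient $\bar\alpha$ and final value $\vartheta\ln2\cosh(x/\vartheta)$, and
\[
A=\frac{(u^2-s_+-\delta)^2}{4u^2\vartheta}-\frac1{2u^2}\int_0^{s_++\delta}s\,\bar\alpha(s)\,ds.
\]
On $[0,s_+)$ the coefficient is unchanged, so the parameters enter only through $\psi=\Psi(s_+,\cdot)$. This function obeys $\psi_\delta=\frac12[\psi_{xx}+(1-\kappa)\psi_x^2]$. At $(1,0)$ we find $\psi_{\vartheta x}=-x\tau'$ and
\begin{equation}
\begin{array}{ll}
\psi_\delta=\frac12(1-\kappa\tau^2), & A_\delta=-\frac12(1-\kappa q),\\[3pt]
\psi_{\vartheta\vartheta}=x^2\tau', & A_{\vartheta\vartheta}=\frac12u^2(1-q)^2,\\[3pt]
\psi_{\vartheta\delta}=-\frac12\tau'+\kappa x\tau\tau', & A_{\vartheta\delta}=\frac12(1-q),\\[3pt]
\psi_{\delta\delta}=-\frac12\kappa\tau'^2+\kappa^2\tau^2\tau',\qquad & A_{\delta\delta}=\kappa/(2u^2).
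\end{array}
\label{table}
\end{equation}

Follow the path $\vartheta=1-\eta$, $\delta=\epsilon\eta/\kappa$, with $\eta\ge0$, and let a dot denote $\partial_\eta$ at $\eta=0$. Differentiating (\ref{pde}) and using It\^o's formula gives, with $X=X_{s_+}$,
\[
\fl \dot\Psi_x=D,\qquad \dot\Psi(0,h)=\E\dot\psi(X),\qquad \ddot\Psi(0,h)=\E\ddot\psi(X)+\int_0^{s_+}\alpha\,\E D(s,X_s)^2\,ds.
\]
Because $D(0,h)=0$, we may set $y=h$ in (\ref{trial}) with an error $o(\eta^2)$, as in section 3.

The two sides of (\ref{trial}) have the same first derivative in $\eta$. Indeed, for $\delta=0$ the bound holds on both sides of $\vartheta=1$, so the $\vartheta$-derivatives agree. The $\delta$-derivative of the right side is $\E\psi_\delta+A_\delta=0$. We may therefore compare second derivatives. By (\ref{marginal}), $\E\tau'=1-q$ and $\E\tau'^2=1/u^2$. In (\ref{table}), $A_{\vartheta\delta}$ and $A_{\delta\delta}$ thus cancel the means of the first terms of $\psi_{\vartheta\delta}$ and $\psi_{\delta\delta}$. What remains is
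\begin{equation}
u^2F''\le\E\left[(X-\epsilon\tau)^2\tau'\right]+\int_0^{s_+}\alpha\,\E D^2\,ds+\frac{u^2}2(1-q)^2.
\label{heat}
\end{equation}

Since $(x-\epsilon\tau)^2\tau'\le x^2\sech^2x\le\tau^2$, the first term is at most $q$. By (\ref{Dbound}) and (\ref{marginal}), the second is at most $G=u^{-2}\int_0^{s_+}s\,\alpha\,ds$. On the other hand, an integration by parts turns (\ref{energy}) into
\[
uF'=\frac{u^2}2(1-q^2)+G+\frac{hm}2.
\]
Finally, $u^2(1-q)=u^2\E\tau'\ge u^2\E\tau'^2=1$. We conclude that
\begin{equation}
uF'-u^2F''\ge q\left[u^2(1-q)-1\right]+\frac{hm}2>0.
\label{glass}
\end{equation}
Every $u>j$ is covered by (\ref{below}) or by (\ref{glass}). Both say that the second derivative of $F$ with respect to $u^2$ is negative. This proves Theorem 1(i).

\section{Phase diagram}

\subsection{Zero field}

Up to a constant, (\ref{Lambda}) is
\begin{equation}
\Lambda(u)=W(u)-\frac{t-b}{4b}u^2+\frac a{2b}u.
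\end{equation}
For $j\le1$ we have $F=P(\cdot,0)$. By (C), $\Lambda$ is then strictly concave in $u^2$, and its maximizer is unique.

Let $j>1$. If $t\le b+a/j$, Theorem 1 shows that $\Lambda$ is strictly increasing on $(0,j]$ and strictly concave in $u^2$ on $[j,\infty)$. The maximizer is again unique.

If $t>b+a/j$, then $\Lambda'<0$ on $[j,\infty)$, because $W'\le0$ there. All maximizers lie in $(0,j)$. On this interval, up to a constant,
\begin{equation}
\fl \Lambda=W-\ell_t^2,\qquad \ell_t(u)=\sqrt{\frac{t-b}{4b}}\,(u-u_P),\qquad u_P=\frac a{t-b}<j.
\end{equation}
The maximum $\lambda$ of $W-\ell_t^2$ is at least $W(u_P)\ge0$, so $\sqrt{\lambda+\ell_t^2}$ is convex. On $[1/j,j]$, the function $\sqrt W-\sqrt{\lambda+\ell_t^2}$ is therefore strictly concave. It is nonpositive and vanishes at each maximizer, so this interval contains at most one maximizer. In $(0,1/j)$ the only candidate is the paramagnet $u_P$, which lies there exactly when $t>t_c=b+aj$.

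For $t>t_c$, the point $u_P$ is a maximizer exactly when
\[
d(t)=\min_{1/j\le u\le j}\big[\ell_t(u)-\sqrt{W(u)}\big]\ge0.
\]
There are two maximizers exactly when $d(t)=0$. On $[t_c,\infty)$, the function $d$ is continuous, strictly increasing and unbounded. The line $\ell_{t_c}$ vanishes at $1/j$ and has slope $\sqrt{ja/(4b)}$. By Theorem 1(ii), $d(t_c)=0$ if $a\ge a_{tc}$, and $d(t_c)<0$ if $a<a_{tc}$. So $d$ has no zero above $t_c$ in the first case, and exactly one zero $t_*$ in the second. The contact point at $t_*$ lies in $(1/j,j)$, so it is a replica-symmetric ferromagnet. This proves Theorem 2.

\subsection{Nonzero field}

Now let $j=0$ and $h=\beta H>0$. Every maximizer of $\Lambda$ satisfies
\begin{equation}
\frac{2b}u\Lambda'(u)=\frac au+b\Big(1-\int q^2d\mu\Big)-t=0.
\label{state}
\end{equation}
The maximizers are bounded uniformly in $h$, because the Gaussian bound on the ground-state energy gives $P_u\le\sqrt{\ln2}$. We show that, for the parameters of Theorem 3, no maximizer lies on the AT line.

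On that line, put $s=u^2q$ and $X=h+\sqrt s\,z$. The condition $\E\tau'^2=u^{-2}$ gives $u^{-2}\le1-q\le u^{-1}$. It also gives $h/u\to\infty$ as $u\to\infty$, since otherwise $\E\tau'^2$ would be at least of order $1/u$ along a subsequence. The argument (\ref{rho}) applies with $M=\tau$, so $\rho<1$. Under the weight $\tau'(X)$, the density of $|X|$ is then $\sech x$ times a decreasing function, and its mean is less than $2$. By Jensen's inequality, at fixed $h>2$,
\[
\fl \frac{\partial}{\partial s}\E\tau(X)^2=-\frac1{2s^2}\E\left[\tau'(X)\left((X-h)^2-s\right)\right]\le-\frac{1-q}{2s^2}\left[(h-2)^2-s\right].
\]
This is negative on the AT line for all $u\ge u_0$, with some $u_0>1$. Implicit differentiation of $q=\E\tau(X)^2$ shows that the replica-symmetric overlap has $\partial q/\partial u<0$ at these points.

Take $c_0=u_0^{-2}$, $t<c_0b$ and $a\le b$. A solution of (\ref{state}) on the AT line obeys $b/u^2\le t\le3b/u$. It thus lies on the compact arc $u_0<\sqrt{b/t}\le u\le3b/t$. Lowering $u$ at fixed $h$ leads into the replica-symmetric region, by (D). The left derivative of $2b\Lambda'/u$ on the arc is therefore
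\[
-\frac a{u^2}-2bq\frac{\partial q}{\partial u},
\]
which is positive on the whole arc once $a/b$ is small. No point of the AT line is then a maximizer.

At $h=0$ the unique maximizer has $u>1$, since $t<a+b$. So for small $h>0$ all maximizers lie under the AT line. For large $h$ they are all replica symmetric. Consider the set of $h>0$ with a maximizer satisfying $u^2\E\tau'^2\ge1$, and the set with a maximizer satisfying $u^2\E\tau'^2\le1$, both evaluated on the replica-symmetric solution. These sets are nonempty and closed in $(0,\infty)$, and they cover it, so they intersect. Equality has been excluded, and Theorem 3 follows.

\section{Conclusions}

For $J_0\ge0$ and $a>0$, the zero-field phase diagram has the following form. The spin glass occupies $j\le1$, $t<a+b$. Both its border with the paramagnet and its border $j=1$ with the mixed phase are continuous. So is the AT line, for any elastic constants. For $j>1$, the Nishimori line moves to $t=b+a/j$, and all broken replica symmetry lies below it.

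The para-ferromagnetic transition is continuous, at $t=b+aj$, when $a\ge a_{tc}$. Otherwise it is of first order. The tangency of $\ell_t$ and $\sqrt W$ then gives its exact location,
\begin{equation}
\frac{t_*}b=1+\frac{W'^2}W,\qquad \frac ab=\frac{uW'^2}W-2W',
\end{equation}
where $u\in(1/j,j)$ belongs to the coexisting ferromagnet and $W$ takes its replica-symmetric value. There is no other first-order line, and hence no critical end point and no volume collapse inside an ordered phase.

In a magnetic field, Theorem 3 shows that elasticity alone can make the glass transition discontinuous. We have not determined the full extent of that regime. Nor have we treated the two-sublattice model proposed in \cite{lsy} for hydrogen-bonded crystals.

\end{document}
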